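\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\as}{as}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Entropy, Convex Functions, Affine Geometry]{Entropy of Convex Functions and the Affine Geometry of the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A41, 41A46; Secondary 52A27, 53A15, 52B11}
\keywords{metric entropy, convex functions, polytopes, Santal\'o regions, affine surface area}

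\begin{abstract}
Let $\cC_r(\Omega)$ consist of the convex functions in the unit ball of $L^r(\Omega)$, where $\Omega\subset\R^d$ is a convex body. We study its $\eps$-entropy in $L^p$, $1\le p<r\le\infty$. Put $1/q=1/p-1/r$. For a polytope made of $m$ simplices, Gao and Wellner proved a bound of order $m\eps^{-d/2}$. When $q>d/(d-1)$, we replace $m$ by $m^{1-d/((d-1)q)}$ and show that this is optimal. For $r<\infty$ we determine the entropy on every convex body, up to factors depending only on $d,p,r$. Finally, for $q>d/(d-1)$ and every convex body, we prove that $\eps^{(d-1)q/2}$ times the entropy converges to a positive constant times the affine surface area of $\Omega$ raised to the power $(d+1)/2$. In this range, ellipsoids are therefore the only domains of given volume with asymptotically maximal entropy.
\end{abstract}

\maketitle

\section{Introduction}

For a subset $T$ of a metric space $(X,\rho)$, let $N(\eps,T,\rho)$ be the least number of closed $\eps$-balls, with centers in $X$, whose union contains $T$. Its logarithm is the metric entropy of $T$, which governs rates of approximation and of nonparametric estimation. For a class of functions, the bracketing entropy is defined in the same way, using sets $\{f:\underline f\le f\le\overline f\}$ with $\|\overline f-\underline f\|_p\le\eps$ in place of balls.

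Let $\Omega$ be a convex body in $\R^d$, $d\ge2$, with volume $|\Omega|$. Let $\cC_r(\Omega)$ be the class of real-valued convex functions on $\Omega$ with $\|f\|_r\le1$. We ask how
$$
H(\eps,\Omega):=\log N(\eps,\cC_r(\Omega),\|\cdot\|_p),\qquad 1\le p<r\le\infty,
$$
depends on $\Omega$. Throughout, we write
$$
\frac1q=\frac1p-\frac1r,\qquad q_*=\frac d{d-1},\qquad \beta=\frac{2q}{2q+d},\qquad \gamma=\frac{(d-1)q}2 .
$$
Unless otherwise indicated, the positive constants $c,C,\eps_0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,p,r$.

We begin with earlier work. Bronshtein \cite{Br} found the rate $\eps^{-d/2}$ for bounded, uniformly Lipschitz convex functions. The Lipschitz condition was removed by Gao \cite{Ga} and Dryanov \cite{Dr} on an interval, and by Guntuboyina and Sen \cite{GS} on a cube. Guntuboyina \cite{Gu} treated $r<\infty$ on a cube.

The closest work is that of Gao and Wellner \cite{GW}. For $|\Omega|=1$ and small $\eps$, their Theorem~1.1 gives
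\begin{equation}\label{GW}
c\,\eps^{-d/2}\le H(\eps,\Omega)\le Cm\,\eps^{-d/2}.
\end{equation}
The lower bound holds for every $\Omega$, and the upper bound for polytopes triangulated into $m$ simplices. For general bodies, their Theorem~1.5 gives upper bounds of order $\eps^{-d/2}$, $\eps^{-d/2}|\log\eps|^{(d+1)/2}$ and $\eps^{-\gamma}$ when $q<q_*$, $q=q_*$ and $q>q_*$, respectively. Their Theorem~1.6 shows that the ball attains these orders if $r=\infty$ and $q\ne q_*$. Doss \cite{Do} independently bounded the bracketing entropy on polytopes. Kur, Gao, Guntuboyina and Sen \cite{KGGS} later obtained discrete and localized bounds for use in convex regression.

Our first result gives the correct dependence on $m$ in \eqref{GW}. For $n\ge1$, put
$$
\Lambda(n)=\begin{cases} n^{1-q_*/q}&\text{if } q>q_*,\\ (\log 2n)^{(d+1)/2}&\text{if } q=q_*,\\ 1&\text{if } q<q_*.\end{cases}
$$

\begin{theorem}\label{thm1}
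(i) If a convex polytope $\Omega$ of volume one can be triangulated into at most $m$ simplices, then for $0<\eps<1$,
$$
H(\eps,\Omega)\le C\,\Lambda\bigl(\min\{m,\eps^{-\gamma}\}\bigr)\,\eps^{-d/2}.
$$
For $r=\infty$ this also bounds the bracketing entropy.

(ii) Suppose $(r,q)\ne(\infty,q_*)$. For every $m\ge1$ and $0<\eps\le\eps_0$, there is such a polytope with
$$
H(\eps,\Omega)\ge c\,\Lambda\bigl(\min\{m,\eps^{-\gamma}\}\bigr)\,\eps^{-d/2}.
$$
\end{theorem}

Part (i) is new when $q\ge q_*$ and $m<\eps^{-\gamma}$; the other cases follow from \cite[Theorem 1.5]{GW}. If $\Omega$ has $v$ vertices, a pulling triangulation of its boundary and the upper bound theorem \cite{Mc} give $m\lesssim v^{\lfloor d/2\rfloor}$. For $q>q_*$, the factor $v^{\lceil d/2\rceil}$ of \cite{GW} thus becomes $v^{\lfloor d/2\rfloor(1-q_*/q)}$. By (ii), this is optimal for $d=2,3$.

The number of simplices cannot describe the entropy of an individual domain. For that purpose we use the Santal\'o regions of Meyer and Werner \cite{MW}.

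\begin{definition}
For $x\in\inte\Omega$, let
$$
\Omega^x=\{y:\langle y,z-x\rangle\le1\text{ for all }z\in\Omega\},\qquad \varphi(x)=|\Omega^x|.
$$
If $|\Omega|=1$ and $0<s<1$, let $\varphi^*(s)$ be the number for which the {\sl Santal\'o region} $\Omega_s=\{\varphi\le\varphi^*(s)\}$ has volume $1-s$.
\end{definition}

The function $\varphi$ is strictly convex and tends to infinity at $\partial\Omega$; see Lemma~\ref{local}. Hence $\Omega_s$ is a well-defined compact subset of $\inte\Omega$. The next theorem replaces both sides of \eqref{GW} by a single quantity.

\begin{theorem}\label{thm2}
Let $1\le p<r<\infty$. For every convex body $\Omega$ of volume one and every $0<\eps\le\eps_0$,
$$
H(\eps,\Omega)\asymp\eps^{-d/2}\Bigl(\int_{\Omega_{\eps^q}}\varphi(x)^\beta\,dx\Bigr)^{1/\beta},
$$
with constants independent of $\Omega$. In particular, $H(\eps,\Omega)=O(\eps^{-d/2})$ if and only if $\int_\Omega\varphi^\beta<\infty$.
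\end{theorem}

\begin{example}\label{example}
Let $r<\infty$. By Lemma~\ref{local}, $\varphi(x)\asymp|\Omega\cap(2x-\Omega)|^{-1}$. For the ball this gives $\varphi^*(s)\asymp s^{-(d+1)/2}$, and so $H(\eps,\Omega)\asymp\Lambda(\eps^{-\gamma})\eps^{-d/2}$. Thus all three bounds of \cite[Theorem 1.5]{GW} are sharp, including the power of the logarithm.

Other rates also occur. On the product of two disks in $\R^4$ we have $\varphi\asymp(\delta_1\delta_2)^{-3/2}$, where $\delta_1,\delta_2$ are the distances to the two circles. The entropy has order $\eps^{-2}$, $\eps^{-2}|\log\eps|^3$ or $\eps^{-q/2}|\log\eps|^{3/2}$ according as $q<4$, $q=4$ or $q>4$.
\end{example}

When $q>q_*$, we can pass from orders of magnitude to a limit. In suitable local orthonormal coordinates $(y,t)\in\R^{d-1}\times\R$, which we call a chart, $\Omega$ is the epigraph of a Lipschitz convex function $\psi$. By Aleksandrov's theorem, $\psi$ has a second order Taylor expansion almost everywhere. The measures $(\det\nabla^2\psi)^{1/(d+1)}dy$ fit together to form a finite measure on $\partial\Omega$, whose total mass is the {\sl affine surface area} $\as(\Omega)$. Equivalently, $\as(\Omega)$ is the integral of the Gauss curvature to the power $1/(d+1)$; see \cite[\S10.5]{Sc}.

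\begin{theorem}\label{thm3}
Let $1\le p<r\le\infty$ and $q>q_*$. There is a constant $\kappa=\kappa(d,p,r)\in(0,\infty)$ such that, for every convex body $\Omega\subset\R^d$,
$$
\lim_{\eps\to0}\eps^{\gamma}H(\eps,\Omega)=\kappa\,\as(\Omega)^{(d+1)/2}.
$$
\end{theorem}

No smoothness is assumed. The theorem applies, for instance, to bounded convex functions in $L^2$ in every dimension $d\ge3$. The affine isoperimetric inequality states that, among convex bodies of given volume, $\as(\Omega)$ is maximal exactly for ellipsoids \cite[\S10.5]{Sc}. The same is therefore true of the limit above.

\begin{remark}
Remark~1.7 of the arXiv version of \cite{GW} asserts a lower bound $cm\eps^{-1}$ for regular $(m+2)$-gons. Theorem~\ref{thm1}(i) shows that this cannot hold with $c$ independent of $m$. We do not determine the value of $\kappa$, or the best dependence on the number of vertices when $d\ge4$. Theorem~\ref{thm2} is not claimed for $r=\infty$.
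\end{remark}

\section{Proofs}

\subsection{Scaling}
This subsection collects the elementary rules used below. For a measurable set $E\subset\Omega$, let $H(\eps,\Omega;E)$ be the entropy of $\cC_r(\Omega)$ in $L^p(E)$. A change of variables by an invertible affine map $T$, H\"older's inequality and the triangle inequality give, respectively,
\begin{gather}
H(|\det T|^{1/q}\eps,T\Omega;TE)=H(\eps,\Omega;E),\label{scale}\\
\|f\|_{L^p(E)}\le|E|^{1/q}\quad\text{for } f\in\cC_r(\Omega),\label{holder}\\
H(\eps_1+\eps_2,\Omega;E_1\cup E_2)\le H(\eps_1,\Omega;E_1)+H(\eps_2,\Omega;E_2).\label{add}
\end{gather}
We use the case $m=1$ of \cite[Theorem 1.1(ii)]{GW}: for every $d$-simplex $\Delta$ and every $\eps>0$,
\begin{equation}\label{simplex}
H(\eps,\Delta)\le C(|\Delta|^{1/q}/\eps)^{d/2},
\end{equation}
and likewise for bracketing entropy if $r=\infty$.

Let $M$ be a centrally symmetric convex body, and let $M'$ be its concentric copy of half the size. By John's theorem, $M'$ is covered by at most $C$ simplices contained in $M$. Hence
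\begin{equation}\label{half}
H(\eps,M;M')\le C(|M|^{1/q}/\eps)^{d/2}.
\end{equation}
We put $\theta=1-\beta=d/(2q+d)$, so that $\theta/\beta=1/\beta-1=d/(2q)$.

\subsection{Combining}
The next lemma is a version of \cite[Lemma 2.8]{GW}, proved by the same argument. We allow overlaps, and a parameter $L$ makes the loss in the radius arbitrarily small when there are none.

\begin{lemma}[Union]\label{union}
Let $K_1,\dots,K_n\subset\Omega$ be convex bodies with $\sum_i1_{K_i}\le b$ almost everywhere, and let $E_i\subset K_i$. If $L\ge1$ is an integer and
$\eps\ge(b(1+1/L))^{1/r}(\sum_i\eta_i^q)^{1/q}$, then
$$
H\Bigl(\eps,\Omega;\bigcup_iE_i\Bigr)\le\sum_iH(\eta_i,K_i;E_i)+(L+1)n.
$$
\end{lemma}

\begin{proof}
If $r=\infty$, piece together the nets on the sets $E_i$. Suppose $r<\infty$. For $f\in\cC_r(\Omega)$, let $k_i$ be the least positive integer with $\int_{K_i}|f|^r\le bk_i/(Ln)$. Then $\sum k_i\le(L+1)n$, so there are at most $2^{(L+1)n}$ possible sequences $(k_i)$. For each sequence, multiply an optimal $\eta_i$-net on $E_i$ by $(bk_i/(Ln))^{1/r}$, and piece these nets together. By H\"older's inequality, the $p$th power of the error is at most
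$\sum_i(bk_i/(Ln))^{p/r}\eta_i^p\le\eps^p$.
\end{proof}

\subsection{Macbeath Regions}
Here we relate $\varphi$ to the local shape of $\Omega$. For $x\in\inte\Omega$, put
$$
\|z\|_x=\max_{y\in\Omega^x}|\langle y,z\rangle|,\qquad M(x,\lambda)=\{x+z:\|z\|_x\le\lambda\}.
$$
Thus $M(x,1)=\Omega\cap(2x-\Omega)$ is the Macbeath region at $x$. If $h_\Omega$ is the support function of $\Omega$, then
\begin{equation}\label{phi}
\varphi(x)=\frac1d\int_{S^{d-1}}(h_\Omega(u)-\langle x,u\rangle)^{-d}du
=\frac1{d!}\int_{\R^d}e^{\langle x,y\rangle-h_\Omega(y)}dy .
\end{equation}
In particular, $\varphi$ is smooth.

The two lemmas below are essentially known. Coverings by Macbeath regions go back to \cite{ELR,BL}, and $\log\varphi$ is the universal barrier of Nesterov and Nemirovskii \cite{NN}. We include short proofs.

\begin{lemma}\label{local}
Let $x\in\inte\Omega$.
\begin{itemize}
\item[(a)] If $x'\in M(x,\lambda)$ and $\lambda<1$, then the ratios $\|z\|_{x'}/\|z\|_x$ and $(\varphi(x')/\varphi(x))^{1/d}$ lie between $(1+\lambda)^{-1}$ and $(1-\lambda)^{-1}$.
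\item[(b)] $|M(x,1)|\asymp1/\varphi(x)$. In particular, $\varphi\to\infty$ at $\partial\Omega$.
\item[(c)] $\langle\nabla^2\log\varphi(x)z,z\rangle\ge c\|z\|_x^2$ for all $z$.
\item[(d)] $\varphi^{-1/d}$ is concave.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\pm(x'-x)\in\lambda(\Omega-x)$, we have
$(1-\lambda)(\Omega-x)\subset\Omega-x'\subset(1+\lambda)(\Omega-x)$. Now take polars.

(b) The polar of $M(x,1)-x$ is the convex hull of $\Omega^x\cup(-\Omega^x)$. It lies between $\Omega^x$ and $\Omega^x-\Omega^x$, so its volume is comparable to $\varphi(x)$. By John's theorem, the product of the volumes of a symmetric body and its polar is comparable to one.

(c) By \eqref{phi}, the left side is the variance of $\langle Y,z\rangle$, where $Y$ has density $e^{\langle x,y\rangle-h_\Omega(y)}/(d!\varphi(x))$. This density is at least $c/|\Omega^x|$ on $\Omega^x$. Let $\ell(y)=\langle y-\mathbb EY,z\rangle$, and let $y_0$ maximize $|\ell|$ on $\Omega^x$. Since $0\in\Omega^x$, we have $|\ell(y_0)|\ge\|z\|_x/2$. On the set $y_0+\frac14(\Omega^x-y_0)$, which has probability at least $c$, we have $|\ell|\ge|\ell(y_0)|/2$.

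(d) By \eqref{phi}, $\varphi^{-1/d}$ is a constant times a power mean of order $-d$ of positive affine functions.
\end{proof}

\begin{lemma}[Covering]\label{cover}
Every compact set $E\subset\inte\Omega$ contains points $x_1,\dots,x_n$ such that the sets $M(x_i,1/10)$ are disjoint, the sets $M(x_i,1/4)$ cover $E$, and no point lies in more than $C$ of the sets $M(x_i,1/2)$.
\end{lemma}

\begin{proof}
Take a maximal family with the first property. It is finite by Lemma~\ref{local}(b). If $x\in E$, then $M(x,1/10)$ meets some $M(x_i,1/10)$, and Lemma~\ref{local}(a) gives $\|x-x_i\|_{x_i}\le\frac1{10}(1+\frac{11}9)<\frac14$.

If $x\in M(x_i,1/2)$, then $M(x_i,1/10)$ is contained in $M(x,2)$ and has comparable volume. Disjointness now bounds the number of such $i$.
\end{proof}

\subsection{Away from the Boundary}
We now bound the entropy on compact subsets $E$ of $\inte\Omega$. Write $E^+=\bigcup_{x\in E}M(x,1/10)$. Since $M(x,1/10)\subset\frac9{10}x+\frac1{10}\Omega$, we have, when $0\in\inte\Omega$,
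\begin{equation}\label{plus}
((1-\delta)\Omega)^+\subset(1-\delta/2)\Omega.
\end{equation}

\begin{lemma}\label{interior}
For every compact set $E\subset\inte\Omega$ and every $\eps>0$,
$$
H(\eps,\Omega;E)\lesssim\eps^{-d/2}\Bigl(\int_{E^+}\varphi^\beta\Bigr)^{1/\beta}+\int_{E^+}\varphi .
$$
\end{lemma}

\begin{proof}
Take the points of Lemma~\ref{cover}, and put $v_i=1/\varphi(x_i)$ and $V=\sum v_i^\theta$. Integration over the disjoint sets $M(x_i,1/10)$ gives $V\lesssim\int_{E^+}\varphi^\beta$ and $n\lesssim\int_{E^+}\varphi$.

Apply Lemma~\ref{union} with $K_i=M(x_i,1/2)$, $E_i=M(x_i,1/4)$, $L=1$ and $\eta_i^q=c\eps^qv_i^\theta/V$. By \eqref{half},
$$
\sum_iH(\eta_i,K_i;E_i)\lesssim\eps^{-d/2}V^{d/(2q)}\sum_iv_i^{\beta d/(2q)}=\eps^{-d/2}V^{1/\beta}.
$$
The lemma follows.
\end{proof}

\begin{lemma}\label{core}
Suppose $\Omega$ lies between the balls of radii $R_1$ and $R_2$ about the origin. For $0<\delta\le1/2$ and $\eps>0$,
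$$
H(\eps,\Omega;(1-\delta)\Omega)\le C_{R_1,R_2}\bigl(\Lambda(\delta^{-(d-1)/2})\,\eps^{-d/2}+\delta^{-(d-1)/2}\bigr).
$$
\end{lemma}

\begin{proof}
Constants in this proof may depend on $R_1,R_2$. We first show that
\begin{equation}\label{count}
\int_{(1-\delta)\Omega}\varphi\lesssim\delta^{-(d-1)/2}.
\end{equation}
This is a known count of Macbeath regions; see \cite{AM} and the references there. We prove it by Dudley's device \cite{Du} of passing to an outer parallel body.

Let $0<s\le1/2$, and consider the pairs $(x,u)\in\Omega\times S^{d-1}$ with $h_\Omega(u)-\langle x,u\rangle\le s$. Put $z=x+u$, and let $\pi(z)$ be the point of $\Omega$ nearest to $z$. Then $|z-\pi(z)|\le1$ and $\langle z-\pi(z),u\rangle\ge1-s$. So the distance from $z$ to $\Omega$ is between $1-s$ and $1$, which by Steiner's formula confines $z$ to a set of volume $O(s)$. Given $z$, the vector $u$ lies in a spherical cap of measure $O(s^{(d-1)/2})$.

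The pairs therefore have measure $O(s^{(d+1)/2})$. This bound is trivial for $s>1/2$. On $(1-\delta)\Omega$ we have $h_\Omega(u)-\langle x,u\rangle\ge R_1\delta$. Summing over $s=2^jR_1\delta$ in the first formula of \eqref{phi} gives \eqref{count}.

The shell $(1-s)\Omega\setminus(1-2s)\Omega$ has volume $O(s)$. By \eqref{count} and H\"older's inequality, the integral of $\varphi^\beta$ over it is at most
$$
Cs^{\theta-\beta(d-1)/2}=C\bigl(s^{-(d-1)/2}\bigr)^{\beta(1-q_*/q)}.
$$
Summing over dyadic $s$ gives $(\int_{(1-\delta/2)\Omega}\varphi^\beta)^{1/\beta}\lesssim\Lambda(\delta^{-(d-1)/2})$; here we use $1/\beta=(d+1)/2$ when $q=q_*$. Now apply Lemma~\ref{interior} and \eqref{plus}.
\end{proof}

\subsection{Upper Bound for Polytopes: Theorem \ref{thm1} (i)}
The idea is to use the triangulation only in a thin shell. By John's theorem and \eqref{scale}, we may assume $R_1\asymp R_2\asymp1$. Put $n=\min\{m,\eps^{-\gamma}\}$ and $\delta=(2^qd)^{-1}n^{-2/(d-1)}$. Since $\gamma q_*/q=d/2$,
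$$
n\le n^{1-q_*/q}\eps^{-d/2}\lesssim\Lambda(n)\eps^{-d/2}.
$$
Lemma~\ref{core} therefore gives $H(\eps/2,\Omega;(1-\delta)\Omega)\lesssim\Lambda(n)\eps^{-d/2}$.

The shell $E=\Omega\setminus(1-\delta)\Omega$ has volume at most $d\delta$. If $n=\eps^{-\gamma}$, then $H(\eps/2,\Omega;E)=0$ by \eqref{holder}.

Otherwise $n=m$. The boundary of $\Omega$ is triangulated into at most $(d+1)m$ simplices of dimension $d-1$. The part of $E$ in the cone over each of them is a frustum, which splits into a bounded number of $d$-simplices. Thus the closure of $E$ is the union of $O(m)$ simplices $\Delta_i$ with disjoint interiors. Use \eqref{simplex} and Lemma~\ref{union} with $b=L=1$ and $\eta_i=\frac\eps4(|\Delta_i|/|E|)^{1/q}$. This yields
$$
H(\eps/2,\Omega;E)\lesssim m\delta^{d/(2q)}\eps^{-d/2}+m\lesssim m^{1-q_*/q}\eps^{-d/2}.
$$
Now \eqref{add} completes the proof.

If $r=\infty$, then \eqref{add}, \eqref{simplex}, \eqref{half} and Lemma~\ref{union} also hold for brackets. In place of \eqref{holder} we use the bracket $[-1,1]$, after dividing $\delta$ by $2^p$. The rest of the proof is unchanged.\qed

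\subsection{General Upper Bound: Theorem \ref{thm2}}
In this subsection and the next, $|\Omega|=1$ and
$$
I(s)=\int_{\Omega_s}\varphi^\beta=\int_s^1\varphi^*(u)^\beta du.
$$
We claim that for $0<s\le1/4$,
\begin{equation}\label{doubling}
s\,\varphi^*(s)^\beta\lesssim I(s),\qquad I(s/2)\lesssim I(s).
\end{equation}
Indeed, let $u\le1/2$. By Lemma~\ref{local}(d), $\varphi\le4^d\varphi^*(u)$ on $\frac14\Omega_u+\frac34\inte\Omega$. By the Brunn--Minkowski inequality, this set has volume at least $(1-u)^{1/4}\ge1-u/2$. Hence $\varphi^*(u/2)\le4^d\varphi^*(u)$. The claim now follows from $I(s)\ge s\varphi^*(2s)^\beta$ and $I(s/2)\le I(s)+s\varphi^*(s/2)^\beta$.

Take $s=(\eps/2)^q$ and $E=\Omega_s$. On $E^+$ we have $\varphi\lesssim\varphi^*(s)$, so \eqref{doubling} gives
$$
\int_{E^+}\varphi^\beta\lesssim I(s),\qquad
\int_{E^+}\varphi\lesssim\varphi^*(s)^\theta I(s)\lesssim s^{-d/(2q)}I(s)^{1/\beta}.
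$$
By \eqref{holder}, \eqref{add}, Lemma~\ref{interior} and \eqref{doubling},
$$
H(\eps,\Omega)\le H(\eps/2,\Omega;E)\lesssim\eps^{-d/2}I(s)^{1/\beta}\lesssim\eps^{-d/2}I(\eps^q)^{1/\beta}.
$$

\subsection{General Lower Bound: Theorem \ref{thm2}}
The usual construction, as in \cite{GS,GW}, adds small bumps to a quadratic function. We add them to a power of $\varphi$, which has the required curvature in all Macbeath regions at once.

\begin{lemma}\label{packing}
Let $r<\infty$, $0<s\le1/4$ and $0<\eps\le cs^{1/q}$. There is a finite family $\mathcal G\subset\cC_r(\Omega)$ with
$$
\log\#\mathcal G\gtrsim\eps^{-d/2}I(s)^{1/\beta},
$$
whose members take values in $[0,Cs^{-1/r}]$ and are more than $2\eps$ apart in $L^p((\Omega_s)^+)$.
\end{lemma}

\begin{proof}
Write $t=\varphi^*(s)$ and $I=I(s)$. Let $F$ be the supremum of the tangent affine functions of the convex function $\varphi^{\beta/r}$ at the points of $\{\varphi\le2^dt\}$. Then $F$ is convex and equals $\varphi^{\beta/r}$ near $(\Omega_s)^+$. It is positive, as the tangent at the minimum point of $\varphi$ shows.

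Since $\varphi^{-1/d}$ is concave and positive, $\langle\nabla\log\varphi(x),x'-x\rangle\le d$ for all $x'\in\Omega$. Together with \eqref{doubling}, this gives
\begin{equation}\label{F}
\sup_\Omega F\lesssim t^{\beta/r},\qquad\int_\Omega F^r\le I+Cst^\beta\lesssim I.
\end{equation}

Apply Lemma~\ref{cover} to $\Omega_s$, and put $v_i=1/\varphi(x_i)\ge1/t$. The covering property gives $\sum v_i^\theta\gtrsim I$. By John's theorem there are affine maps $A_i:[0,1]^d\to M(x_i,1/10)$ with $|\det A_i|\asymp v_i$ and $\|A_iz-A_iz'\|_{x_i}\ge c|z-z'|$. By Lemma~\ref{local}(a) and (c), the Hessian of $F\circ A_i$ is at least $cv_i^{-\beta/r}$ times the identity.

Let $\tau\ge t$, to be chosen below, and put $k_i=\lceil(v_i\tau)^{\theta/d}\rceil\asymp(v_i\tau)^{\theta/d}$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)^d$. For $j\in\{0,\dots,k_i-1\}^d$, define
$$
b_{ij}(x)=c'v_i^{-\beta/r}k_i^{-2}\chi(k_iA_i^{-1}x-j).
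$$
These bumps have disjoint supports in $(\Omega_s)^+$. If $c'$ is small enough, every function $F+\sum\xi_{ij}b_{ij}$ with $\xi_{ij}\in\{0,1\}$ is convex and lies between $0$ and $2F$.

The number of bumps is $\nu=\sum k_i^d\gtrsim\tau^\theta I$. Since $1-\beta p/r=\theta(2p+d)/d$, each bump satisfies
$$
\int b_{ij}^p\asymp v_i^{1-\beta p/r}k_i^{-2p-d}\asymp\tau^{-\theta(2p+d)/d}.
$$
By the Varshamov--Gilbert bound, there are at least $e^{\nu/8}$ vectors $\xi$, any two of which differ in at least $\nu/4$ places. Divide the corresponding functions by $CI^{1/r}$. By \eqref{F} and \eqref{doubling}, the resulting functions lie in $\cC_r(\Omega)$ and are bounded by $Cs^{-1/r}$. Their mutual distances are at least
$$
cI^{-1/r}\bigl(\tau^\theta I\,\tau^{-\theta(2p+d)/d}\bigr)^{1/p}=c(I\tau^{-\beta})^{1/q}.
$$
Choose $\tau^\beta=c''I\eps^{-q}$, with $c''$ so small that this exceeds $2\eps$. By \eqref{doubling}, the requirement $\tau\ge t$ holds when $\eps\le cs^{1/q}$ with $c$ small enough. Finally, $\nu\gtrsim\tau^\theta I\asymp\eps^{-d/2}I^{1/\beta}$.
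\end{proof}

Taking $s=(\eps/c)^q$ and using \eqref{doubling} once more completes the proof of Theorem~\ref{thm2}.\qed

\subsection{Lower Bound for Polytopes: Theorem \ref{thm1} (ii)}
We restrict the family just constructed from a ball to an inscribed polytope. Let $B$ be the centered ball of volume one, and let $s\le1/4$. For $B$, Example~\ref{example} gives $I(s)^{1/\beta}\asymp\Lambda(s^{-(d-1)/2})$, and \eqref{plus} gives $(B_s)^+\subset(1-s/(2d))B$.

Let $P$ be the convex hull of a maximal $c\sqrt s$-separated subset of $\partial B$. For small $c$ we have $P\supset(1-s/(2d))B$, so every facet of $P$ has diameter $O(\sqrt s)$. Triangulate $\partial P$ without new vertices. By separation, each vertex belongs to a bounded number of simplices. Taking cones from the origin triangulates $P$ into $O(s^{-(d-1)/2})$ simplices. For $r<\infty$, Lemma~\ref{packing} gives
\begin{equation}\label{Plower}
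H(\eps,P)\gtrsim\Lambda(s^{-(d-1)/2})\,\eps^{-d/2}\qquad\text{if }\eps\le cs^{1/q}.
\end{equation}

This also holds when $r=\infty$ and $p>q_*$. Indeed, apply Lemma~\ref{packing} with $2p$ in place of $r$, and hence of $q$, at the radius $\eps'=Cs^{-1/(2p)}\eps$. Divide the functions by their uniform bound $Cs^{-1/(2p)}$. We obtain members of $\cC_\infty(P)$ that are more than $2\eps$ apart. The logarithm of their number is at least
$$
c(\eps')^{-d/2}s^{-(d-1)/2+d/(4p)}\asymp\eps^{-d/2}s^{-(d-1)/2+d/(2p)},
$$
which is \eqref{Plower}.

Now put $n=\min\{m,\eps^{-\gamma}\}$ and $s=C'n^{-2/(d-1)}$, with $C'$ large. If $s\le1/4$, then $P$ has at most $m$ simplices and $\eps\le cs^{1/q}$, so \eqref{Plower} applies. By \eqref{scale}, dilating $P$ to volume one does not decrease its entropy. If $s>1/4$, or if $q<q_*$, then $\Lambda(n)\lesssim1$, and the lower bound in \eqref{GW} for a simplex suffices.\qed

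\subsection{The Curved Part of the Boundary}
From now on $q>q_*$, and we write $h=\eps^q$, so that $\eps^{-\gamma}=h^{-(d-1)/2}$. Assume $0\in\inte\Omega$. Let $X_+$ and $X_0$ be the sets of boundary points at which the second order expansion exists and the Gauss curvature is positive and zero, respectively. For $X\subset\partial\Omega$, put
$$
\Sh(X,\delta)=\{\lambda x:x\in X,\ 1-\delta\le\lambda\le1\}.
$$
Its volume is at most $C_\Omega\,\delta\,\cH^{d-1}(X)$, where $\cH^{d-1}$ is surface area. We first show that only a layer of depth $O(h)$ along $X_+$ matters.

\begin{lemma}\label{negligible}
For every $\omega>0$ there is $K\ge1$ such that, for all small $\eps$,
$$
H\bigl(\omega\eps,\Omega;\Omega\setminus\Sh(X_+,Kh)\bigr)\le\omega\eps^{-\gamma}.
$$
\end{lemma}

\begin{proof}
Put $a=\frac{d-1}2(1-q_*/q)>0$. By Lemma~\ref{core},
$$
H(\omega\eps/3,\Omega;(1-Kh)\Omega)\le C_\Omega\bigl(\omega^{-d/2}K^{-a}+K^{-(d-1)/2}\bigr)\eps^{-\gamma}.
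$$
Fix $K$ so that the right side is at most $\frac\omega2\eps^{-\gamma}$.

We claim that for $x\in X_0$,
\begin{equation}\label{flat}
\delta^{(d+1)/2}\varphi((1-\delta)x)\to0\qquad\text{as }\delta\to0.
\end{equation}
Choose volume-preserving affine coordinates centered at $x$ in which $\psi(y)=\frac12\langle Gy,y\rangle+o(|y|^2)$, with $\det G=0$. The point in \eqref{flat} becomes $\delta(y_0,t_0)$, where $t_0>0$. For fixed $\eta>0$ and small $\delta$, the cylinder
$$
\delta(y_0,t_0)+\{(y,t):\langle Gy,y\rangle+\eta|y|^2\le\delta t_0/2,\ |t|\le\delta t_0/2\}
$$
lies in $\Omega$, and hence in the Macbeath region of its center. Its volume is $c_x\delta^{(d+1)/2}\det(G+\eta\,\mathrm{Id})^{-1/2}$. Since $\eta$ is arbitrary, Lemma~\ref{local}(b) gives \eqref{flat}.

By Egorov's theorem, \eqref{flat} holds uniformly on a compact set $X'\subset X_0$, with $\cH^{d-1}(X_0\setminus X')$ as small as we like. Put
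$$
E=\{\lambda x:x\in X',\ \eta h\le1-\lambda\le Kh\}.
$$
Choose $X'$ and $\eta>0$, independently of $\eps$, so that $\Sh(\partial\Omega\setminus X_+,Kh)\setminus E$ has volume at most $(\omega\eps/3)^q$. That set is handled by \eqref{holder}.

If $x'\in M(x,1/10)$, then $x\in\frac{10}{11}x'+\frac1{11}\Omega$. Hence $E^+$ misses $(1-2Kh)\Omega$, and $|E^+|=O(h)$. Also, $\sup_{E^+}\varphi=o(h^{-(d+1)/2})$. Since $h^{1/\beta}=h\eps^{d/2}$, Lemma~\ref{interior} gives $H(\omega\eps/3,\Omega;E)=o(\eps^{-\gamma})$. Combine the three pieces by \eqref{add}.
\end{proof}

Next we tile this layer with affine copies of one body. Local comparison with a paraboloid is familiar from the approximation of convex bodies by polytopes \cite{Gr,Sch}. Put $Q=[-\frac12,\frac12]^{d-1}$ and
$$
D(y,t)=t-\tfrac12|y|^2,\qquad
\Pi=\{(y,t):y\in Q,\ \tfrac12|y|^2\le t\le d\},\qquad Z=Q\times[-1,d+1].
$$
Then $\Pi$ is a convex body with $\as(\Pi)=1$.

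\begin{lemma}[Tiling]\label{tiling}
For every $\omega>0$ there is $c_0=c_0(\Omega,\omega)>0$ with the following property. For every $0<\zeta<1$ and all sufficiently small $\rho>0$, there are affine maps $T_1,\dots,T_n$ with $|\det T_i|=\rho^{d+1}$ such that:
\begin{itemize}
\item[(a)] $|\rho^{d-1}n-\as(\Omega)|\le\omega$;
\item[(b)] the sets $T_iZ$ have disjoint interiors, and
$$Z\cap\{D\ge\zeta\}\subset Z\cap T_i^{-1}\Omega\subset\{D\ge0\};$$
\item[(c)] $\Sh(X,c_0\rho^2)\subset\bigcup_iT_i\Pi$ for some $X\subset X_+$ with $\cH^{d-1}(X_+\setminus X)\le\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Split $\partial\Omega$ into finitely many Borel pieces, each lying in one chart. Call a set small if its area and its affine area are both at most $\omega/4$. Choose $g_0>0$ so that the part of $X_+$ where $\det\nabla^2\psi<g_0$ is small, and discard that part. The constant $c_0$ will depend only on these choices.

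Let $0<\zeta'\le\zeta/(6d)$. Apply Egorov's theorem to the Taylor remainders, and partition the range of $\nabla^2\psi$ finely. After discarding another small set, we are left with a set $X\subset X_+$ that is a finite union of disjoint compact pieces of the following kind. Each piece is the graph of $\psi$ over a compact set $Y$, and there is a positive definite matrix $G$, with $\det G\ge g_0$, such that
\begin{equation}\label{taylor}
\bigl|\psi(y+z)-\psi(y)-\langle\nabla\psi(y),z\rangle-\tfrac12\langle Gz,z\rangle\bigr|\le\zeta'\langle Gz,z\rangle
\end{equation}
for all $y\in Y$ and all $z$ in a fixed neighborhood of $0$.

Fix one piece, and put $\tau=\rho^2(\det G)^{1/(d+1)}$ and $A=\sqrt\tau\,G^{-1/2}$. Tile $\R^{d-1}$ by a lattice of cells $w+AQ$, and keep those for which $w+2AQ$ meets $Y$. For such a cell, apply \eqref{taylor} at a point of $Y\cap(w+2AQ)$. For small $\rho$, this gives an affine function $\ell$ with
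$$
\bigl|\psi(w+Ay)-\ell(y)-\tfrac\tau2|y|^2\bigr|\le3d\zeta'\tau\le\zeta\tau/2\qquad(y\in Q).
$$
Associate with the cell the map
$$
T(y,t)=\bigl(w+Ay,\ \ell(y)+\tau(t-\zeta/2)\bigr).
$$
Its determinant is $\tau\det A=\rho^{d+1}$.

For $(y,t)\in Z$, the height of $T(y,t)$ above the graph of $\psi$ lies between $\tau(D(y,t)-\zeta)$ and $\tau D(y,t)$. Moreover, $TZ$ lies within $O(\rho)$ of its piece. For small $\rho$ it therefore stays in the chart and misses the corresponding sets of the other pieces. This proves (b).

Each cell has volume $\rho^{d-1}(\det G)^{-1/(d+1)}$. Since $Y$ is compact, the total volume of the kept cells tends to $|Y|$. So $\rho^{d-1}$ times their number tends to $|Y|(\det G)^{1/(d+1)}$. By \eqref{taylor}, this is within a factor $1+O(\zeta')$ of the affine area of the piece. Taking $\zeta'$ small proves (a).

Finally, a point of $\Sh(X,c_0\rho^2)$ lies within $O(\rho^2)$ of one piece. For small $\rho$, it lies over a kept cell. Its height above the graph is between $0$ and $C_1c_0\rho^2$, where $C_1$ depends only on $\Omega$ and the charts. Take $c_0=g_0^{1/(d+1)}/(2C_1)$. The height is then at most $\tau/2$, so the point is $T(y,t)$ with $y\in Q$ and $0\le D(y,t)\le3/2$. Such a point $(y,t)$ belongs to $\Pi$, which proves (c).
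\end{proof}

\subsection{Asymptotic Upper Bound: Theorem \ref{thm3}}
We copy one good net for $\cC_r(\Pi)$ to every tile. Define
$$
\kappa=\liminf_{\eps\to0}\eps^\gamma H(\eps,\Pi).
$$
This is finite, by \eqref{holder} and Lemma~\ref{core} with $\delta\asymp\eps^q$. We prove that
\begin{equation}\label{limsup}
\limsup_{\eps\to0}\eps^\gamma H(\eps,\Omega)\le\kappa\as(\Omega)^{(d+1)/2}.
\end{equation}
When $\Omega$ is dilated by $\lambda$, both sides are multiplied by $\lambda^{d(d-1)/2}$. It thus suffices to show that the left side is at most $\kappa$ whenever $\as(\Omega)<1$.

Fix $0<\omega<1$ and an integer $L\ge1/\omega$, and take $K$ from Lemma~\ref{negligible}. Apply Lemma~\ref{tiling} with a tolerance so small that (a) gives $n\le\rho^{-(d-1)}$ and (c) gives $|\Sh(X_+\setminus X,Kh)|\le(\omega\eps)^q$. This determines $c_0$. By the definition of $\kappa$, we can fix $\eps_1<1$ with
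$$
K\eps_1^q\le c_0,\qquad\eps_1^\gamma\bigl(H(\eps_1,\Pi)+L+1\bigr)\le\kappa+\omega.
$$
Put $\zeta=(\omega\eps_1)^q$ and, for small $\eps$, put $\rho^2=(\eps/\eps_1)^q$. Then $n\le(\eps_1/\eps)^\gamma$ and $Kh\le c_0\rho^2$.

Let $\Pi'=\Pi+(0,\zeta)$. By (b), the bodies $T_i\Pi'$ lie in $\Omega$ and have disjoint interiors. Apply Lemma~\ref{union} with $b=1$ and $\eta_i=\rho^{(d+1)/q}\eps_1$, so that $\sum\eta_i^q\le\eps^q$. With \eqref{scale}, this gives
$$
H\Bigl((1+\omega)\eps,\Omega;\bigcup_iT_i\Pi'\Bigr)\le n\bigl(H(\eps_1,\Pi)+L+1\bigr)\le(\kappa+\omega)\eps^{-\gamma}.
$$
Since $|\Pi\setminus\Pi'|=\zeta$, property (c) shows that the part of $\Sh(X_+,Kh)$ outside these bodies has volume at most $(\omega\eps)^q+n\rho^{d+1}\zeta\le2(\omega\eps)^q$. By \eqref{holder}, \eqref{add} and Lemma~\ref{negligible},
$$
H((1+4\omega)\eps,\Omega)\le(\kappa+2\omega)\eps^{-\gamma}
$$
for all small $\eps$. Letting $\omega\to0$ proves \eqref{limsup}.

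For a ball, the left side of \eqref{limsup} is positive. This follows from Example~\ref{example} if $r<\infty$, and from \cite[Theorem 1.6]{GW} if $r=\infty$. Hence $\kappa>0$.

\subsection{Localizing}
For the reverse inequality we move functions from small tiles of $\Pi$ to the tiles of $\Omega$. The pieces must first be modified so that they fit together to form a convex function. For $0<\sigma<1/10$, put $Q'=(1-2\sigma)Q$, $Q''=(1-6\sigma)Q$, and
$$
\Gamma=\{y\in Q',\ D=\sigma^2/2\},\qquad W=\{y\in Q'',\ 0<D<\sigma^2/2\}.
$$

\begin{lemma}\label{cutoff}
Let $f$ be convex on $\Pi$, and let $a\ge\max_\Gamma f$. There is a convex function $g\ge0$ on $\{D\ge0\}$ that vanishes outside $\{y\in Q',\ D\le\sigma^2/2\}$ and satisfies $g\le(f-a)_+$ on $\Pi$, with equality on $W$.
\end{lemma}

\begin{proof}
For each $x=(y_x,t_x)\in W$ with $f(x)>a$, take an affine function $\ell_x\le f$ with $\ell_x(x)=f(x)$. At the point of $\Gamma$ above $x$ we have $\ell_x\le a$, so $\ell_x$ is strictly decreasing in $t$. Hence, for some $y_0$ and some $R>\lambda:=|y_x-y_0|$,
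$$
\{\ell_x>a\}=\{(y,t):2D(y,t)<R^2-|y-y_0|^2\}.
$$
This set misses $\Gamma$, so $R^2-|y-y_0|^2\le\sigma^2$ for all $y\in Q'$.

If $\lambda>\sigma$, the point $y$ at distance $\sigma$ from $y_x$ in the direction of $y_0$ violates this inequality, because $R^2-(\lambda-\sigma)^2>2\lambda\sigma-\sigma^2>\sigma^2$. Thus $\lambda\le\sigma$. Taking $y=y_0$ now gives $R\le\sigma$. Therefore
$$
\{\ell_x>a\}\cap\{D\ge0\}\subset\{y\in Q',\ D\le\sigma^2/2\}.
$$
Let $g$ be the supremum of $0$ and all the functions $\ell_x-a$.
\end{proof}

Let $\Pi_1=\{y\in Q,\ 0\le D\le1\}\subset\Pi$, a set of volume one. Every convex function $f$ on $\Pi$ satisfies
\begin{equation}\label{mean}
\max_\Gamma f\le C_\sigma\int_{\Pi_1}|f|,\qquad\inf_\Pi f\ge-C\int_\Pi|f|.
\end{equation}
The first inequality follows by averaging over small balls centered on $\Gamma$. The second follows by integrating $f(x)\ge2f((x+z)/2)-f(z)$ over $z\in\Pi$.

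For an integer $k\ge2$, divide $Q$ into $k^{d-1}$ equal cubes with centers $y_i$, and define
$$
S_i(y,t)=\bigl(y_i+y/k,\ \tfrac12|y_i|^2+\langle y_i,y\rangle/k+t/k^2\bigr).
$$
Then $D\circ S_i=k^{-2}D$ and $\det S_i=k^{-(d+1)}$. The tiles $S_i\Pi$ lie in $\Pi$ and have disjoint interiors. We write $f_i=f\circ S_i$, and $\operatorname{Av}_i$ for the average over $i$.

The next lemma is needed only for $r=\infty$. It shows that, at a suitable scale, Lemma~\ref{cutoff} removes little more than a constant from most $f_i$.

\begin{lemma}\label{goodscale}
Given $\sigma$ and $\eta>0$, there are integers $b,J\ge2$ such that the following holds for all large integers $k_0$. For every $f\in\cC_\infty(\Pi)$, there is $k\in\{k_0,bk_0,\dots,b^{J-1}k_0\}$ with
$$
\operatorname{Av}_i\bigl(\max_\Gamma f_i-\inf_\Pi f_i\bigr)\le\eta.
$$
\end{lemma}

\begin{proof}
Put $u_k=\operatorname{Av}_i\int_{\Pi_1}f_i$ and $l_k=\operatorname{Av}_i\inf_\Pi f_i$. By \eqref{mean}, applied to $f_i-\inf_\Pi f_i$, the average in the lemma is at most $C_\sigma(u_k-l_k)$.

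Let $0<\alpha<1$ and $b^2\ge2d/\alpha^2$. We claim that for all large $k$, uniformly in $f$,
\begin{equation}\label{telescope}
u_k\le l_{bk}+(2d+2)\alpha.
\end{equation}
The number $u_k$ is the mean of $f$ over $\{y\in Q,\ 0\le D\le k^{-2}\}$. Apart from a proportion at most $d\alpha$, the points $z=(y,t)$ of this set satisfy $y\in(1-\alpha)Q$ and $D(z)\ge\alpha k^{-2}$.

Fix such a point $z$. Let $x$ be any point of the tile of scale $bk$ whose base contains $y$, and define $w$ by $z=(1-\alpha)x+\alpha w$. Expanding the quadratic function $D$ gives
$$
\alpha D(w)\ge D(z)-D(x)-\frac d{2\alpha(bk)^2}\ge k^{-2}\Bigl(\alpha-\frac{2d}{\alpha b^2}\Bigr)\ge0.
$$
Also $|w-z|=O(1/(\alpha k))$, so $w\in\Pi$ for large $k$. Convexity now gives $f(z)\le f(x)+2\alpha$. Taking the infimum over $x$ and averaging over $z$ proves \eqref{telescope}.

Summing \eqref{telescope} over the $J$ scales, we obtain $\sum_k(u_k-l_k)\le2+(2d+2)\alpha J$. It remains to take $\alpha$ small and $J$ large.
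\end{proof}

\subsection{Asymptotic Lower Bound: Theorem \ref{thm3}}
If $\as(\Omega)=0$, the theorem follows from \eqref{limsup}. By dilation, it remains to show that
\begin{equation}\label{liminf}
\liminf_{\eps\to0}\eps^\gamma H(\eps,\Omega)\ge\kappa\qquad\text{whenever }\as(\Omega)>1.
\end{equation}
We do so by turning a net for $\cC_r(\Omega)$ into a net for $\cC_r(\Pi)$.

\smallskip
\noindent{\it Choice of parameters.}
Fix $0<\omega<1$. Apply Lemma~\ref{negligible} to $\Pi$, with an interior point as origin. The curved part of $\partial\Pi$ lies in $\{D=0\}$, and $D$ is Lipschitz on $\Pi$. Hence there is $K\ge1$ such that, for small $\eps$,
\begin{equation}\label{deep}
H(\omega\eps,\Pi;\Pi\cap\{D>Kh\})\le\omega\eps^{-\gamma}.
\end{equation}
Choose $\sigma$ with $6d\sigma K\le\omega^q$, and put $\eta=\omega^p/(3^pK)$. Let $0<\mu<\sigma^2/(2K)$ be a small number, to be specified below in terms of $\omega,K,\sigma$.

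If $r<\infty$, put $J=1$ and use the single scale $k=\lfloor(\mu/h)^{1/2}\rfloor$. If $r=\infty$, use the $J$ scales of Lemma~\ref{goodscale} with $k_0=\lfloor b^{-J}(\mu/h)^{1/2}\rfloor$, and assign to each $f$ a scale given by that lemma. In either case there is $\mu_0>0$ such that, for small $\eps$, all the scales satisfy
$$
\mu_0\le hk^2\le\mu.
$$

Put $\zeta=\omega^q\mu_0$. For each scale $k$, apply Lemma~\ref{tiling} with $\rho=1/k$ and tolerance $\as(\Omega)-1$. For small $\eps$ it provides at least $k^{d-1}$ maps $T_i$, and we keep one for each $S_i$. Put
$$
W_k=\{y\in Q'',\ \zeta\le D\le Khk^2\}\subset W,\qquad E_k=\bigcup_iS_iW_k.
$$
Then $|S_iW_k|\le Khk^{-(d-1)}$, and
\begin{equation}\label{left}
\bigl|(\Pi\cap\{D\le Kh\})\setminus E_k\bigr|\le6d\sigma Kh+\zeta k^{-2}\le2(\omega\eps)^q.
\end{equation}

\smallskip
\noindent{\it Cutting.}
Let $f\in\cC_r(\Pi)$ have scale $k$. We choose numbers $a_i\ge\max_\Gamma f_i$ as follows, and let $g_i$ be the function that Lemma~\ref{cutoff} associates with $f_i$ and $a_i$.

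If $r<\infty$, take $a_i=C_\sigma\|f_i\|_{L^r(\Pi)}$. By \eqref{mean}, we may choose $C_\sigma$ so that $\max_\Gamma f_i\le a_i$ and $f_i\ge-a_i$ on $\Pi$. On $W$ we then have $|f_i-g_i|=|\min\{f_i,a_i\}|\le a_i$. Define $\tilde f=g_i\circ S_i^{-1}$ on $S_iW_k$. Since $\operatorname{Av}_i\|f_i\|_r^r\le k^2$ and $h^{1-p/r}=\eps^p$,
$$
\|f-\tilde f\|_{L^p(E_k)}^p\le Kh\operatorname{Av}_ia_i^p\le C_\sigma^pKhk^{2p/r}\le C_\sigma^pK\mu^{p/r}\eps^p.
$$
Choose $\mu$ so that this is at most $(\omega\eps)^p$.

If $r=\infty$, let $a_i$ be the least integer multiple of $\eta$ that is at least $\max_\Gamma f_i$. Define $\tilde f=a_i+g_i\circ S_i^{-1}$ on $S_iW_k$. On $W$ we have $|f_i-a_i-g_i|\le a_i-\inf_\Pi f_i\le3$. Since now $h=\eps^p$, Lemma~\ref{goodscale} gives
$$
\|f-\tilde f\|_{L^p(E_k)}^p\le Kh\cdot3^{p-1}\cdot2\eta\le(\omega\eps)^p.
$$
The logarithm of the number of possible sequences $(a_i)$ is at most
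$$
k^{d-1}\log(2/\eta+2)\le\mu^{(d-1)/2}\log(2/\eta+2)\,\eps^{-\gamma}.
$$
Choose $\mu$ so that this is at most $\omega\eps^{-\gamma}$.

\smallskip
\noindent{\it Pasting.}
Define $g=g_i\circ T_i^{-1}$ on $\Omega\cap T_iZ$, and $g=0$ elsewhere on $\Omega$. This is meaningful by Lemma~\ref{tiling}(b). Each $g_i$ vanishes outside a compact subset of $\inte Z$. Hence $g$ is convex in a relative neighborhood of every point of $\Omega$, and so it is convex on $\Omega$.

If $r<\infty$, then $a_i\ge0$, so $g_i\le|f_i|$ on $\Pi$. As $g_i$ vanishes outside $\Pi$,
$$
\int_\Omega g^r\le\sum_ik^{-(d+1)}\int_\Pi|f_i|^r\le\int_\Pi|f|^r\le1.
$$
Thus $g\in\cC_r(\Omega)$. If $r=\infty$, then $0\le g\le2$, so $g-1\in\cC_\infty(\Omega)$. In both cases, the functions $g$ have an $\eps$-net in $L^p(\Omega)$ with $e^{H(\eps,\Omega)}$ elements.

The maps $T_iS_i^{-1}$ preserve volume, and they carry the sets $S_iW_k$ onto disjoint subsets of $\Omega$. Pull the net back by these maps and, if $r=\infty$, add all possible constants $a_i$. For each scale $k$, this gives an $\eps$-net in $L^p(E_k)$ for the functions $\tilde f$. It is a $(1+\omega)\eps$-net there for the functions $f$ of that scale.

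Extend the elements of these nets by zero. By \eqref{left} and \eqref{holder}, together they form a $(1+3\omega)\eps$-net for $\cC_r(\Pi)$ on $\Pi\cap\{D\le Kh\}$. With \eqref{deep} and \eqref{add}, we conclude that for all small $\eps$,
$$
H((1+4\omega)\eps,\Pi)\le H(\eps,\Omega)+2\omega\eps^{-\gamma}+\log J.
$$
Therefore $\liminf_{\eps\to0}\eps^\gamma H(\eps,\Omega)\ge(1+4\omega)^{-\gamma}\kappa-2\omega$. Letting $\omega\to0$ proves \eqref{liminf} and completes the proof of Theorem~\ref{thm3}.\qed

\end{document}
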